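# A Short Proof of the Discovery Boundary for Sparse Signals with Applications to Classification and Screening

Claude

*Autonomous unpublished manuscript*

**Summary.** When signals are sparse, it may be impossible to name even one of them reliably. The discovery boundary of Cai and Sun (2017) determines when this can be done in a heteroscedastic normal mixture. We give a short proof of their theorem that handles all variances together. It uses Bayes' formula, one Gaussian tail inequality and the minimum of a convex function on an interval. The lower bound applies directly to every decision rule. It shows that the false positive rate tends to one below the boundary and that discovery also fails on the boundary. The classification and screening boundaries follow from the same lemma.

**Keywords:** discovery boundary, false discovery rate, phase transition, posterior odds, sparse normal mixture

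## 1. Introduction

A high-throughput experiment measures many units in order to follow up a few. Since follow-up is expensive, a minimal requirement is that the list of selected units be non-empty and consist almost entirely of signals. Cai and Sun (2017, Theorem 6) found the signal strength at which this becomes possible in a two-point normal mixture, and called it the *discovery boundary*. It is the central result of their phase transition theory. We cite their results as numbered in the manuscript version, whose Section 9 is the supplement.

Neighbouring problems have been studied extensively. Ingster (1997) and Donoho and Jin (2004) determined when the presence of signals can be detected, and Cai et al. (2011) allowed the signals to have a different variance from the noise. The recovery of almost all signals was considered by Haupt et al. (2011), Ji and Jin (2012) and Arias-Castro and Chen (2017), and Abraham et al. (2024) obtained sharp bounds over all procedures. These results do not give the discovery boundary, because discovery requires individual decisions but permits nearly all signals to be missed.

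The only proof of the discovery boundary that we know is the original one. It treats the cases $\sigma<1$, $\sigma=1$ and $\sigma>1$ separately, where $\sigma^2$ is the signal variance. In each case it computes the endpoints of the Bayes rejection region, perturbs them, and expands the expected numbers of true and false positives. Further lemmas convert the resulting inequalities between nested square roots into the boundary. The lower bound is worked out for thresholding rules.

This article gives a proof without those steps. We compare true and false positives through the posterior odds, so that no null tail probability is evaluated and no optimal rule is identified. The ingredients have the following sources.

- The exponent $g$ below is, after a change of variable, the growth rate used in the informal discussion in Section 9.8 of Cai and Sun (2017). That discussion is the closest precursor of our argument.
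- Reading a phase boundary from the exponent of a likelihood ratio is the method of Cai and Wu (2014) for detection. See also Kotekal (2021) and, for the local false discovery rate, Donoho and Jin (2009).
- Counting observations in an interval is used for detection by Arias-Castro and Ying (2019).
- Lemma 1(b) is a form of the classical Neyman–Pearson change-of-measure inequality, familiar from converse theorems in information theory (e.g. Verdú and Han, 1994).

Our contribution is to combine these in a coordinate in which the whole theorem depends on the sign of one maximum.

Section 2 states the main theorem, and Section 3 states three companion results. Section 4 explains why the proof is short. The main theorem is proved in Section 5, which relies only on the definitions in Section 2. The companion results are proved in the supplemental material.

## 2. Signal Discovery: Framework and Phase Transition

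### 2.1. Problem formulation

Let $(\theta_i,X_i)$, $i=1,\dots,n$, be independent pairs with $\theta_i\sim\text{Bernoulli}(\epsilon_n)$ and

$$X_i\mid\theta_i\sim(1-\theta_i)N(0,1)+\theta_iN(\mu_n,\sigma^2),\qquad \epsilon_n=n^{-\beta},\quad \mu_n=\sqrt{2r\log n}. \tag{2.1}$$

The parameters $0<\beta<1$, $r\ge0$ and $\sigma>0$ are fixed, and $n\ge 2$. Write $\mathcal I=\{i:\theta_i=1\}$ for the signals and $\mathcal N=\{i:\theta_i=0\}$ for the nulls.

A *decision rule* is any measurable function $\boldsymbol\delta=(\delta_1,\dots,\delta_n)\in\{0,1\}^n$ of the data $\mathbf X=(X_1,\dots,X_n)$. Randomized rules are covered by appending an independent random variable to $\mathbf X$. The rule selects $\mathcal S=\{i:\delta_i=1\}$. Its expected numbers of true and false positives, and its false positive rate, are

$$\mathrm{ETP}=E|\mathcal S\cap\mathcal I|,\qquad \mathrm{EFP}=E|\mathcal S\cap\mathcal N|,\qquad \mathrm{FPR}=\mathrm{EFP}/E|\mathcal S|.$$

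With the labels of Cai and Sun (2017), the possible goals as $n\to\infty$ are

- (D1) $\mathrm{FPR}\to0$;
- (D2) $\mathrm{ETP}/(n\epsilon_n)\to1$;
- (D3) $P(|\mathcal S|\ge1)\to1$.

*Discovery* means (D1) and (D3). *Classification* means (D1) and (D2).

### 2.2. The discovery boundary

With $x_+=\max(x,0)$, define

$$\rho_{\rm dis}(\beta)=\begin{cases}(1-\sigma^2)\beta&\text{if }\beta\le1-\sigma^2,\\[2pt] \big(1-\sigma\sqrt{1-\beta}\big)_+^2&\text{if }\beta>1-\sigma^2.\end{cases} \tag{2.2}$$

This combines the three formulae of Cai and Sun. The first line occurs only when $\sigma<1$, and the second vanishes exactly when $\sigma>1$ and $\beta\le1-\sigma^{-2}$.

**THEOREM 1.** *(Discovery boundary). In model (2.1), the following hold.*

*(i) If $r>\rho_{\rm dis}(\beta)$, some rule satisfies (D1) and (D3).*

*(ii) If $r<\rho_{\rm dis}(\beta)$, every rule satisfying (D3) has $\mathrm{FPR}\to1$.*

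*(iii) If $r=\rho_{\rm dis}(\beta)>0$, every rule satisfying (D3) has $\liminf\mathrm{FPR}\ge\sigma/(1+\sigma)$.*

**REMARK 1.** Theorem 6 of Cai and Sun (2017) consists of part (i) and the assertion that (D1) and (D3) are incompatible when $r<\rho_{\rm dis}(\beta)$. Part (ii) strengthens that assertion. Part (iii) adds the critical case, so that for $r>0$ discovery is possible if and only if $r>\rho_{\rm dis}(\beta)$.

## 3. Related Problems: Attainment, Classification and Screening

### 3.1. A procedure that attains the boundary

Let $T_i=P(\theta_i=0\mid\mathbf X)$ be the local false discovery rate (Efron et al., 2001), with ordered values $T_{(1)}\le\dots\le T_{(n)}$. The oracle procedure of Sun and Cai (2007) at level $\alpha_n$ finds the largest $k$ with $k^{-1}\sum_{i\le k}T_{(i)}\le\alpha_n$ and selects the corresponding $k$ units. It selects nothing if there is no such $k$. The following is Theorem 7 of Cai and Sun (2017).

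**THEOREM 2.** *If $r>\rho_{\rm dis}(\beta)$, there is an $\eta>0$ such that this procedure satisfies (D1) and (D3) whenever $\alpha_n\to0$ and $\alpha_n\ge n^{-\eta}$ for large $n$. In particular, one may take $\alpha_n=1/\log n$.*

### 3.2. The classification and screening boundaries

Let $R(\boldsymbol\delta)=n^{-1}\sum_iP(\delta_i\ne\theta_i)$. The next result is Theorem 5 of Cai and Sun (2017). Here $\beta=1$ is also allowed.

**THEOREM 3.** *(i) If $r>\beta$, then $\inf_{\boldsymbol\delta}R(\boldsymbol\delta)/\epsilon_n\to0$, and some rule satisfies (D1) and (D2).*

*(ii) If $r<\beta$, then $\inf_{\boldsymbol\delta}R(\boldsymbol\delta)/\epsilon_n\to1$, and no rule satisfies both.*

In screening, one fixes $\kappa$ and asks that

- (S1) $P\{|\mathcal S\cap\mathcal I|\ge(1-\eta)|\mathcal I|\}\to1$ for every $\eta>0$;
- (S2) $P\{|\mathcal S\cap\mathcal N|\le n^{-\kappa}|\mathcal N|\}\to1$.

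**THEOREM 4.** *Let $0<\kappa<1$. If $r>\kappa$, some rule satisfies (S1) and (S2). If $r<\kappa$, no rule does.*

**REMARK 2.** For $\kappa<1/2$ this is Theorem 3 of Cai and Sun (2017), whose proof of the lower bound considers one-sided thresholding rules.

## 4. Discussion

Write an observation as $\mu_n+\sigma z\sqrt{2\log n}$. On this scale the roughly $n^{1-\beta}$ signals fill the range $|z|\le\sqrt{1-\beta}$, whatever the values of $r$ and $\sigma$. The posterior odds of a signal are of order $n^{g(z)}$, where $g(z)=(\sqrt r+\sigma z)^2-z^2-\beta$. The proof shows that discovery is possible exactly when $g$ is positive somewhere in that range.

Computing the Bayes threshold amounts to solving $g(z)=0$ for $z$. The leading coefficient is $\sigma^2-1$, which accounts for both the three cases and the nested square roots of the original proof. We solve for $\sqrt r$ instead, and obtain one formula for all variances:

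$$\sqrt{\rho_{\rm dis}(\beta)}=\min_{0\le z\le\sqrt{1-\beta}}\Big(\sqrt{\beta+z^2}-\sigma z\Big)_+ .$$

The two lines of (2.2) correspond to a minimum of $\sqrt{\beta+z^2}-\sigma z$ at a stationary point and at the right endpoint. Classification and screening must retain a typical signal, for which $z$ is near $0$. They therefore depend only on $g(0)=r-\beta$, which explains why their boundaries do not involve $\sigma$.

## 5. Proof of the Main Theorem

Put $\ell=\sqrt{2\log n}$, so that the standard normal density satisfies $\phi(\ell z)=(2\pi)^{-1/2}n^{-z^2}$. Define

$$Z_i=\frac{X_i-\mu_n}{\sigma\ell},\qquad g(z)=(\sqrt r+\sigma z)^2-z^2-\beta,\qquad c_n=\frac1{\sigma(1-\epsilon_n)}.$$

Since $X_i=\ell(\sqrt r+\sigma Z_i)$, independence and Bayes' formula give

$$\frac{P(\theta_i=1\mid\mathbf X)}{P(\theta_i=0\mid\mathbf X)}=\frac{\epsilon_n\sigma^{-1}\phi(\ell Z_i)}{(1-\epsilon_n)\phi(X_i)}=c_n\,n^{g(Z_i)}. \tag{5.1}$$

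We use this identity through the following lemma.

**LEMMA 1.** *Let $J$ be a compact interval, and let $p_J=P(Z_1\in J\mid\theta_1=1)=\int_J\ell\phi(\ell z)\,dz$.*

*(a) The rule $\delta_i=I(Z_i\in J)$ satisfies* $\ \mathrm{ETP}=n\epsilon_np_J\ge c_n\,n^{\min_Jg}\,\mathrm{EFP}$.

*(b) Every rule satisfies* $\ \mathrm{ETP}\le c_n\,n^{\max_Jg}\,\mathrm{EFP}+n\epsilon_n(1-p_J)$.

*Proof.* For any rule, $\delta_iI(Z_i\in J)$ is a function of $\mathbf X$. Hence (5.1) gives

$$E\sum_i\theta_i\delta_iI(Z_i\in J)=c_n\,E\sum_i n^{g(Z_i)}(1-\theta_i)\delta_iI(Z_i\in J).$$

For (a), bound $g$ below by its minimum on $J$. For (b), bound $g$ above by its maximum on $J$, and add $n\epsilon_n(1-p_J)$, the expected number of signals with $Z_i\notin J$. □

### 5.1. Proof of Theorem 1

Let $b=\sqrt{1-\beta}$, so that $n\epsilon_n=n^{b^2}$, and let $\Delta=\max_{|z|\le b}g(z)$. We first find the sign of $\Delta$.

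For $z\ge0$ we have $g(z)\ge g(-z)$, so the maximum is attained in $[0,b]$. There $g(z)$ has the sign of $\sqrt r-h(z)$, where

$$h(z)=\sqrt{\beta+z^2}-\sigma z.$$

Thus $\Delta$ has the sign of $\sqrt r-m$, where $m=\min_{[0,b]}h$. On $[0,b]$ the derivative $h'(z)=z/\sqrt{\beta+z^2}-\sigma$ increases from $-\sigma$ to $b-\sigma$. If $b<\sigma$, then $m=h(b)=1-\sigma b$. If $b\ge\sigma$, that is, $\beta\le1-\sigma^2$, then $h'$ vanishes at $z=\sigma\sqrt{\beta/(1-\sigma^2)}$ and $m=\sqrt{(1-\sigma^2)\beta}$. Therefore $\rho_{\rm dis}(\beta)=m_+^2$, and

$$\Delta>0\text{ in part (i)},\qquad\Delta<0\text{ in part (ii)},\qquad\Delta=0\text{ in part (iii)}.$$

**Proof of part (i).** By continuity there is a fixed interval $J=[u,v]$, with $0\le u<v<b$, on which $g\ge\Delta/2$. Take $\delta_i=I(Z_i\in J)$. Lemma 1(a) gives $\mathrm{FPR}\le\mathrm{EFP}/\mathrm{ETP}\le\sigma n^{-\Delta/2}\to0$, which is (D1). Moreover,

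$$n\epsilon_np_J\ge(2\pi)^{-1/2}(v-u)\,\ell\,n^{b^2-v^2}\to\infty .$$

Hence $P(\mathcal S=\emptyset)\le(1-\epsilon_np_J)^n\le e^{-n\epsilon_np_J}\to0$, which is (D3).

**Proof of parts (ii) and (iii).** Take $J=[-b,b]$. The inequality $\int_t^\infty\phi\le\phi(t)/t$ for $t>0$ gives

$$n\epsilon_n(1-p_J)\le\frac{2n^{b^2}\phi(b\ell)}{b\ell}\le\frac1{b\ell}.$$

Adding EFP to both sides of Lemma 1(b), we find that every rule satisfies

$$E|\mathcal S|\le(1+c_nn^\Delta)\,\mathrm{EFP}+\frac1{b\ell}.$$

Under (D3) we have $E|\mathcal S|\ge P(|\mathcal S|\ge1)\to1$. Dividing by $E|\mathcal S|$ therefore yields

$$\mathrm{FPR}\ge\frac{1-o(1)}{1+c_nn^\Delta}.$$

Since $c_n\to1/\sigma$, the right side tends to $1$ if $\Delta<0$ and to $\sigma/(1+\sigma)$ if $\Delta=0$. □

## 6. Supplemental Material: Proofs of the Companion Results

We keep the notation of Section 5. In Sections 6.2 and 6.3, $J=[-w,w]$ for a small fixed $w>0$. Then $p_J\to1$, and $w$ can be chosen to make $g$ as close to $g(0)=r-\beta$ on $J$ as we wish.

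### 6.1. Proof of Theorem 2

By construction $\mathrm{EFP}=E\sum_iT_i\delta_i\le\alpha_nE|\mathcal S|$, which gives (D1). Take $\eta=\Delta/3$. The proof of Theorem 1(i) shows that, with probability tending to one, some $i$ has $g(Z_i)\ge\Delta/2$. On that event, (5.1) gives $T_{(1)}\le\sigma n^{-\Delta/2}\le\alpha_n$ for large $n$. The procedure then selects at least one unit, which gives (D3). □

### 6.2. Proof of Theorem 3

Note that $nR(\boldsymbol\delta)=\mathrm{EFP}+n\epsilon_n-\mathrm{ETP}$.

If $r>\beta$, choose $J$ with $\min_Jg>0$. The rule in Lemma 1(a) has $\mathrm{ETP}\sim n\epsilon_n$ and $\mathrm{EFP}=o(n\epsilon_n)$. This gives (D1), (D2) and $R=o(\epsilon_n)$.

If $r<\beta$, choose $J$ with $\max_Jg<0$. For large $n$, Lemma 1(b) gives $\mathrm{ETP}-\mathrm{EFP}\le n\epsilon_n(1-p_J)$ for all rules, that is, $R\ge\epsilon_np_J$. The empty rule has $R=\epsilon_n$, so $\inf R/\epsilon_n\to1$. A rule satisfying (D1) and (D2) would have $\mathrm{ETP}\sim n\epsilon_n$ and $\mathrm{EFP}=o(n\epsilon_n)$, and hence $R=o(\epsilon_n)$, which is impossible. □

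### 6.3. Proof of Theorem 4

Put $t=n^{1-\kappa}$. By Chebyshev's inequality, $|\mathcal I|/(n\epsilon_n)$ and $|\mathcal N|/n$ tend to one in probability.

If $r>\kappa$, choose $J$ with $\min_Jg>\kappa-\beta$. The rule in Lemma 1(a) has $E|\mathcal I\setminus\mathcal S|=o(n\epsilon_n)$ and $\mathrm{EFP}=o(t)$. Markov's inequality gives (S1) and (S2).

If $r<\kappa$, choose $J$ with $\max_Jg<\kappa-\beta$, and suppose that $\boldsymbol\delta$ satisfies (S1) and (S2). Given $\mathbf X$, the count $|\mathcal S\cap\mathcal N|$ is a sum of independent Bernoulli variables, with mean $M=\sum_iT_i\delta_i$ and variance at most $M$. On $\{M>2t\}$, Chebyshev's inequality gives $P(|\mathcal S\cap\mathcal N|\le t\mid\mathbf X)\le4/M\le2/t$. Thus, by (S2),

$$P(M>2t)\le P(|\mathcal S\cap\mathcal N|>t)+2/t\to0.$$

The modified rule $\boldsymbol\delta\,I(M\le2t)$ therefore still satisfies (S1), so it has $\mathrm{ETP}\ge n\epsilon_n/2$ for large $n$. It also has $\mathrm{EFP}\le2t$. Lemma 1(b) now gives

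$$\mathrm{ETP}\le2c_n\,n^{1-\kappa+\max_Jg}+o(n\epsilon_n)=o(n\epsilon_n),$$

a contradiction. □
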